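# How Many Purchases Does a Partial Order Mispredict? Fixed Versus Personalized Offer Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial-order choice models record a customer's purchases in a directed acyclic graph (DAG) and predict her next purchase with a formula that is exact only in special cases. We ask how many purchases such a formula mispredicts over her whole history. There are $n$ products, the customer follows one ranking drawn from a multinomial logit (MNL) model, and her DAG is updated after each visit. Suppose first that the offer sets are fixed in advance, the ratios of the MNL weights are bounded, and the horizon is polynomial in $n$. Then transitivity alone determines all but $O(n\log^4 n)$ purchases in expectation. For offer sets of size two, the bound is $O(n\log^2 n)$ over any horizon, which is tight. Personalized offers change the answer. With equal weights, the worst-case expected number of misses is $\Theta(n^2)$ for the rule of Jagabathula and Vulcano (2018) and $\Theta(n^{3/2}\sqrt{\log n})$ for the rule that compares their product-form likelihoods, against $\Theta(n\log n)$ for exact prediction.

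**Keywords:** choice models • partial orders • panel data • personalized predictions • mistake bounds

## 1. Introduction

Predictions of individual purchases are an input to customized assortments and promotions. Panel data make them possible, because each transaction reveals that a customer prefers the product she bought to the others she considered. Jagabathula and Vulcano (2018), henceforth JV, collect these comparisons in a DAG and condition an MNL distribution over rankings on it.

The resulting probabilities are hard to compute in general. JV derive closed forms for forests of rooted trees and use them as approximations for other DAGs. Their predictions perform well on grocery data, where assortments were set for a whole store. The intended application, however, is to tailor offers to each customer, so that her past purchases determine what she sees next.

We ask what the approximation costs in mispredicted purchases, and whether this cost depends on how the offers are chosen. Accuracy on a given DAG does not settle the question. Every wrong prediction adds information to the DAG, and what matters is how long the errors can continue.

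### 1.1. Summary of Results

We study a customer who follows a single MNL ranking and considers every offered product. Call a visit *open* if her current DAG does not determine her purchase. There can be as many as $\binom n2$ open visits.

Our first result is that a schedule fixed in advance produces far fewer. Suppose it has $T$ offer sets of size at most $k$, and the MNL weights are within a factor $\kappa$ of each other. Then the expected number of open visits is

$$O\big(\kappa\, n\log^2 n\cdot\min\{k,\ \log n\,\log(nT)\}\big).$$

The schedule need not be random or stationary. For pairs and equal weights the bound is tight.

Our second result determines the cost of personalization for three rules. The *reach rule* is the predictor of JV. The *ratio rule* compares the product-form likelihoods of the possible updated DAGs. The *exact rule* uses the true conditional probabilities.

**Table 1.** Worst-case expected misses with equal weights and offer sets of size two

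| Rule | Fixed schedule | Personalized offers |
|---|---|---|
| Reach | $O(n\log^2 n)$ | $\Theta(n^2)$ |
| Ratio | $O(n\log^2 n)$ | $\Theta(n^{3/2}\sqrt{\log n})$ |
| Exact (classical) | $\Theta(n\log n)$ | $\Theta(n\log n)$ |

The last column is unchanged if larger offer sets are allowed. Its lower bounds use a correctly specified model and a firm that observes only past purchases.

### 1.2. Positioning in the Literature

In operations, the closest work is JV and its sequel, Jagabathula et al. (2022), which gives bounds on the likelihood of a given DAG and designs personalized promotions. Akcay et al. (2026) also assume that each customer keeps one ranking, and they prove that exact conditional choice probabilities are hard to compute. We instead count errors as the DAG grows.

In machine learning, the bound for the exact rule is the halving argument (see Littlestone 1988). Goldman et al. (1993) obtain $O(n\log n)$ mistakes for total orders in polynomial time by approximately counting consistent rankings. When offer sets are independent and identically distributed, the argument of Blumer et al. (1987) controls any rule that follows a single consistent ranking. For arbitrary schedules, we know of no earlier bound below order $n^2$ for open visits or for either closed-form rule.

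With pairs, the open visits are the comparisons made by a procedure that follows a fixed list and skips those implied by transitivity. Quicksort (Hoare 1962) corresponds to one such list, and Simon (1988) studies nonimplied arcs in random DAGs. Our result shows that *every* list needs only $O(n\log^2 n)$ comparisons on a uniformly random input.

We borrow the girth argument for greedy spanners from Althöfer et al. (1993), and its combination with vertex sampling from Bodwin and Patel (2019). Our search argument is a discrete relative of the correspondence between time-ordered paths and first-passage percolation (see Aldous 2013). One lower bound selects pivots by sampling, as in Floyd and Rivest (1975).

## 2. Model Description

### 2.1. General Modeling Framework

There are $n\ge3$ products with weights scaled so that $1\le v_a\le\kappa$. Write $v_A=\sum_{a\in A}v_a$. Each product receives an independent exponential clock $Z_a$ with rate $v_a$, and the customer ranks the products by increasing clock. This ranking $\sigma$ has the MNL (Plackett–Luce) distribution $\lambda$.

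At visit $t=1,\dots,T$, she buys her most preferred product in the offer set $S_t$. Starting from the empty DAG $D_0$, we obtain $D_t$ by adding arcs from the purchased product to the rest of $S_t$.

A *fixed schedule* is a sequence of offer sets independent of $\sigma$. A *personalized policy* may select $S_t$ using the earlier purchases.

For a DAG $D$, let $\Psi(a)$ be the set of products reachable from $a$, and let $\Phi(a)$ be the set from which $a$ is reachable. Both contain $a$. Put $\Psi(S)=\bigcup_{a\in S}\Psi(a)$. A *head* of $S$ is a member that is not reachable from another member.

Visit $t$ is open if $S_t$ has at least two heads in $D_{t-1}$. Equivalently, the purchased product does not yet reach all of $S_t$. Each open visit makes a new pair comparable, so there are at most $\binom n2$ of them.

### 2.2. Prediction Rules

Let $\lambda(D)$ be the probability that $\sigma$ is consistent with $D$. JV (Proposition 3.2) show that for a forest of rooted trees it equals

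$$\tilde\lambda(D)=\prod_a\frac{v_a}{v_{\Psi(a)}}.$$

Let $D^{a,S}$ be the DAG obtained if $a$ is bought from $S$. Each rule predicts a head $a$ of $S$:

- The **reach rule** maximizes $v_{\Psi(a)}$.
- The **ratio rule** maximizes $\tilde\lambda(D^{a,S})/\tilde\lambda(D)$.
- The **exact rule** maximizes $\lambda(D^{a,S})/\lambda(D)$.

The reach rule selects the most likely product under the formula in Proposition 3.3 of JV. The three rules coincide under the hypotheses of that proposition, namely that $D$ is a forest and every head is a root. Our results hold for any tie-breaking.

A *miss* is a wrong prediction, and it can occur only at an open visit. Each miss of the exact rule at least halves $\lambda(D_t)$, which never falls below $\lambda(\sigma)$. Its expected number of misses is therefore at most $\mathbb E\log_2(1/\lambda(\sigma))\le\log_2 n!$.

### 2.3. Discussion of Model Assumptions

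Given the purchases so far, $\sigma$ has distribution $\lambda$ conditioned on the current DAG. The purchase process is therefore the same as if the customer resampled a consistent ranking at every visit, as in JV, with each purchase added to her DAG. In contrast, JV freeze the DAG during their holdout period.

We assume one customer class with known weights. We do not treat customers whose purchases create cycles. The no-purchase option can be included as a product if its selection is observed.

## 3. Analysis: Fixed Schedules

We first bound the number of open visits, which bounds the misses of all three rules.

**Proposition 3.1.** *There is an absolute constant $C$ such that, for every fixed schedule of $T$ offer sets of size at most $k$, the expected number of open visits is at most*

$$C\kappa\, n\log^2 n\cdot\min\{k,\ \log n\,\log(nT)\}.$$

Proofs are in the appendix. The difficulty is that a short path of earlier comparisons is useful only if its clocks increase, and any particular path is unlikely to have this property. We show that an increasing path exists at least as often as a short path through a random sample of products. A girth bound then limits how often the latter can be absent.

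The next result gives the corresponding lower bounds.

**Proposition 3.2.** *Suppose the weights are equal.*

*(a) Some fixed schedule of pairs has $\Omega(n\log^2n)$ open visits in expectation.*

*(b) For $2\le k\le n$, some fixed schedule of fewer than $n2^{k-1}$ sets of size at most $k$ has at least $(n-k+1)(k-1)/2$ open visits in expectation.*

*(c) On some fixed schedule of pairs, every prediction rule has $\Omega(n\log n)$ expected misses.*

Part (b) shows that the dependence on offer size and horizon cannot be dropped. Some dependence on $\kappa$ is also needed. Give half the products weight $\kappa$ and half weight 1, and offer every heavy–light pair. As $\kappa\to\infty$, all these visits are open with probability tending to one.

## 4. Analysis: Personalized Offers

A firm that observes purchases can select the comparisons on which an approximation is misleading. For the reach rule, this is possible for a constant fraction of all pairs.

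**Proposition 4.1.** *With equal weights, some personalized policy offering pairs causes the reach rule to make at least $n^2/16-O(n)$ expected misses.*

The reach rule looks only below a product. The ratio rule also accounts for the products above it, and this is enough to exclude quadratically many misses when $\kappa$ is bounded.

**Proposition 4.2.** *For every ranking and every sequence of offer sets, of any sizes and any length, the ratio rule makes $O(n^{3/2}\sqrt{\kappa\log n})$ misses.*

The proof separates misses into two kinds. Some substantially enlarge the reachable sets, which cannot happen too often. In the others, the predicted and purchased products occupy nearly the same position in the DAG, and we show that such pairs form a sparse graph.

The resulting order in $n$, including the logarithmic factor, is attained.

**Proposition 4.3.** *With equal weights, some personalized policy offering at most $\binom n2$ pairs causes the ratio rule to make $\Omega(n^{3/2}\sqrt{\log n})$ expected misses.*

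## 5. Conclusions

For a consistent customer with bounded weight ratios, any fixed schedule of polynomial length leaves only a near-linear number of purchases undetermined in expectation. Every rule that respects the DAG is then within logarithmic factors of the best worst-case guarantee. This protection disappears when offers respond to purchases. Good performance on store-wide data therefore does not certify a rule for personalized use. Replacing the reach rule by the ratio rule lowers the worst-case exponent from $2$ to $3/2$ while keeping a closed form.

These results are asymptotic, and the policies in our lower bounds are designed to cause errors. We have not shown that revenue-maximizing policies behave similarly. We also leave open whether the two closed-form rules attain $O(n\log n)$ expected misses on every fixed schedule of pairs.

## Appendix A1. Proofs for Section 3

### A1.1. Two Preliminary Lemmas

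By conditioning, we may assume that the schedule is deterministic. Put $\ell=2\lceil\log_2n\rceil$ and $p=1/(e\ell)$.

Fix $u\ge0$ and $0<\delta\le1/\kappa$. A product's *status* is early, middle, or late according as its clock lies in $[0,u]$, $(u,u+\delta]$, or $(u+\delta,\infty)$. The probability $\mu_x$ that $x$ is middle satisfies

$$\tfrac12\delta v_xe^{-v_xu}\le\mu_x\le\delta v_xe^{-v_xu}.\tag{1}$$

Mark each product independently with probability $p$. Visit $t$ is a *link* between $x,y\in S_t$ if these two products are middle and all other members of $S_t$ are late. A link is marked if both ends are marked. A marked link is *new* if its ends are not joined by a path of at most $\ell$ marked links from earlier visits.

For distinct $a,b\in S_t$, let $q_{tab}$ be the probability that $t$ is a new link between $a$ and $b$, given that both are middle and marked.

**Lemma A1.1.** *Summing over visits and ordered pairs,*

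$$\sum_{t,a,b}v_ae^{-v_au}e^{-v_bu}q_{tab}\le\frac{16}{p\delta}\sum_xv_xe^{-v_xu}.$$

*Proof.* The new links contain no cycle of length at most $\ell+1$, including parallel edges, because the latest link on such a cycle would not be new.

They therefore contain no subgraph of minimum degree three. In such a subgraph, the nonbacktracking paths of length $\ell/2$ from a vertex would have at least $3\cdot2^{\ell/2-1}>n$ distinct endpoints.

Repeatedly deleting a vertex of degree at most two shows that the number of new links is at most twice the number of marked middle products. Taking expectations gives

$$\sum_{t,a,b}p^2\mu_a\mu_bq_{tab}\le4p\sum_x\mu_x.$$

Now apply (1) and $v_b\ge1$. ∎

**Lemma A1.2.** *Condition on $Z_a=u$. The probability that all of $S_t\setminus\{a\}$ is late and $a$ does not reach $b$ in $D_{t-1}$ is at most $e^{-v_bu}q_{tab}$. If we also require some clock in $S_t\setminus\{a\}$ to be at most $u+2\delta$, this bound can be multiplied by $\delta v_{S_t}$.*

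*Proof.* Fix the statuses of the products other than $a$ and $b$. Let $H$ be the graph of links before visit $t$, computed as though $a$ and $b$ were middle. Because the schedule is fixed, the statuses determine $H$.

Search $H$ starting from $R_0=\{a\}$. At step $i=1,\dots,\ell-1$, test every previously untested neighbor of $R_{i-1}$ other than $a$ and $b$. Let $R_i$ consist of those that pass. The search *succeeds* if $b$ is adjacent to $R_0\cup\dots\cup R_{\ell-1}$. We compare two tests.

In the first, a product passes if it is marked. This is breadth-first search, and it succeeds exactly when a path of at most $\ell$ links joins $a$ to $b$ through marked products. Thus $q_{tab}$ is the probability that $S_t\setminus\{a,b\}$ is late and this search fails.

For the second test, divide $(u,u+\delta]$ into $\ell$ equal intervals. A middle clock lies in each interval with probability at least $p$, since $v_x\delta\le1$. At step $i$, a product passes if its clock lies in interval $i$ and an independent coin shows heads. Choose the coin's bias to make the passing probability exactly $p$.

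Each product is tested at most once, so the two searches have the same distribution given the statuses.

Suppose $b$ is late and the second search succeeds. Then $H$ contains a path from $a$ to $b$ along which the clocks increase. At each link of this path, the earlier end has the smallest clock in its offer set and was purchased. Hence $a$ reaches $b$ in $D_{t-1}$. Since $b$ is late with probability at most $e^{-v_bu}$, independently of the search, the first bound follows.

The search does not use the values of late clocks. Given the statuses and its outcome, the probability that some late clock in $S_t$ is at most $u+2\delta$ is at most $\delta v_{S_t}$, by memorylessness. This gives the second bound. ∎

### A1.2. Proof of Proposition 3.1

Let $J=\lceil4\log_2n\rceil$ and $\delta_j=2^{-j}/\kappa$. For an open visit, let $g$ be the gap between the two smallest clocks in its offer set. Assign it to class $0$ if $g>\delta_0$, and to class $j\in\{1,\dots,J\}$ if $\delta_j<g\le2\delta_j$.

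The probability that any two clocks differ by at most $\delta_J$ is at most $\binom n2\kappa\delta_J\le n^{-2}$. Unclassified open visits therefore contribute at most 1 in expectation.

At an open visit, some offered $b$ is not reachable from the purchased product $a$. We sum over $(t,a,b)$, integrate over $u=Z_a$, and apply both lemmas with $\delta=\delta_j$. Class 0 contributes at most

$$\frac{16}{p\delta_0}\int_0^\infty\sum_xv_xe^{-v_xu}\,du=\frac{16\kappa n}{p}.$$

For $j\ge1$ and any function $w$, the visits of class $j$ with $v_{S_t}\le w(Z_a)$ contribute at most

$$\frac{16}{p}\sum_x\int_0^\infty w(u)\,v_xe^{-v_xu}\,du.\tag{2}$$

Taking $w=\kappa k$ and summing over classes gives $O(\kappa kn\log^2n)$.

For the other bound, put $M=\ln(n^2T)$. Each variable $v_{S_t}\min_{x\in S_t}Z_x$ is a standard exponential. All $T$ of them are at most $M$, except on an event of probability at most $n^{-2}$, which again contributes at most 1. We may thus take $w(u)=\min\{\kappa n,M/u\}$. Each integral in (2) is then at most

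$$\kappa\int_0^\infty\min\{n,M/y\}\,e^{-y}\,dy\le\kappa(1+M\ln n+M).$$

Summing gives $O(\kappa n\log^3n\,\log(nT))$. ∎

### A1.3. Proof of Proposition 3.2

*(a)* Give each pair an independent uniform arrival time in $[0,1]$, and offer the pairs in that order. Consider a pair with arrival time $\tau$ whose ranks differ by $d$. A union bound over paths shows that it is already comparable with probability at most

$$\sum_{i\ge1}\binom{d-1}{i}\tau^{i+1}\le\tau e^{\tau d}.$$

For $n^{-3/4}\le\tau\le n^{-1/2}$ and $d\le(\ln n)/(4\tau)$, this is at most $n^{-1/4}$. For large $n$, at least $n\ln n/(10\tau)$ pairs have such a rank difference. Integrating over $\tau$ gives $\Omega(n\log^2n)$ expected open visits. Some deterministic order attains this average.

*(b)* Fix a set $C$ of $k-1$ products. For each $b\notin C$ in turn, offer $C'\cup\{b\}$ for all nonempty $C'\subseteq C$, in order of nonincreasing size.

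Suppose $c\in C$ is preferred to $b$. Consider the visit at which $C'$ consists of $c$ and all members of $C$ below it. Every earlier offer containing $b$ also contained a product better than $c$. All arcs into $b$ therefore come from products better than $c$, so $c$ does not reach $b$ and the visit is open. Each pair $(c,b)$ qualifies with probability $1/2$.

*(c)* Generate the ranking from independent uniform utilities. For $j=2,\dots,n$, offer $j$ against $1,\dots,j-1$ in order.

With probability $2/(i+1)$, products $i$ and $j$ fall in the same interval cut out by the utilities of $1,\dots,i-1$. They are then independent and uniform in that interval. Before the offer $\{i,j\}$, only this interval is known about $j$. Even a rule told the utilities of $1,\dots,j-1$ then misses with probability at least $\int_0^1\min\{y,1-y\}\,dy=1/4$. Summing over $i<j$ proves the claim. ∎

## Appendix A2. Proofs for Section 4

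### A2.1. Proof of Proposition 4.1

Sort $m=\lfloor n/2\rfloor$ products by offering all their pairs, and label them $c_1,\dots,c_m$ from worst to best. For each remaining product $b$ in turn, offer it against $c_2,c_4,\dots$ until it loses or the list ends.

Before the offer $\{b,c_{2i}\}$, both products are heads. With $\Psi(c_0)=\emptyset$, we have

$$\Psi(b)=\{b\}\cup\Psi(c_{2i-2}),\qquad \Psi(c_{2i})\supseteq\{c_{2i},c_{2i-1}\}\cup\Psi(c_{2i-2}).$$

The rule predicts $c_{2i}$, so every win by $b$ is a miss. Each of the $n-m$ products wins at least $m/4-1/2$ times in expectation. ∎

### A2.2. Proof of Proposition 4.2

The ratio rule selects a head $x$ minimizing

$$L(x)=\ln\frac{\tilde\lambda(D)}{\tilde\lambda(D^{x,S})}=\sum_{c\in\Phi(x)}\ln\frac{v_{\Psi(c)\cup\Psi(S)}}{v_{\Psi(c)}}.\tag{3}$$

Represent a miss by the pair $(a,b)$ of purchased and predicted products, so that $L(b)\le L(a)$. No pair occurs twice, because $a$ reaches $b$ afterward. Quantities at a visit refer to the DAG just before it.

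Let $V\le\kappa n$ be the total weight, and set

$$\varepsilon_0=(V\ln n)^{-1/2},\qquad\varepsilon(y)=\varepsilon_0(V/y)^{1/4}.$$

Note that $\varepsilon(y)\le1$ for $y\ge1$. Call the miss *expensive* if $L(a)>\varepsilon(v_{\Psi(a)})$, and *cheap* otherwise.

**Expensive misses.** The potential $\sum_cv_{\Psi(c)}^{1/4}$ never decreases and is at most $nV^{1/4}$. For $y'\ge y$, we have $y'^{1/4}-y^{1/4}\ge\frac14y^{1/4}\ln(y'/y)$. Every $c\in\Phi(a)$ has $v_{\Psi(c)}\ge v_{\Psi(a)}$. An expensive miss therefore raises the potential by at least

$$\tfrac14v_{\Psi(a)}^{1/4}L(a)\ge\tfrac14\varepsilon_0V^{1/4}.$$

Hence there are at most $4n/\varepsilon_0$ expensive misses.

**Cheap misses.** Fix a power of two $h\in[1,V]$, and consider cheap misses with $h\le v_{\Psi(a)}<2h$. Call a product $c$ *small* while $v_{\Psi(c)}<6h$. Since $L(a)\le1$, we have $v_{\Psi(S)}<6h$. Thus $a$ and $b$ are small at this visit and at all earlier ones.

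Put $d=12h\varepsilon(h)$ and $K=12V\varepsilon(h)\ge d$. We apply $\ln(y'/y)\ge(y'-y)/y'$ to the terms of $L(b)\le\varepsilon(h)$. The term $c=b$ gives

$$|\Psi(a)\setminus\Psi(b)|\le d.\tag{4}$$

Each $c\in\Phi(b)\setminus\Phi(a)$ contributes at least $1/V$, and at least $1/(12h)$ if it is small. Therefore

$$\Phi(b)\setminus\Phi(a)\text{ has at most }K\text{ members, of which at most }d\text{ are small.}\tag{5}$$

We may assume $d\ge1$, since $a$ belongs to the set in (4).

Halve the true ranking recursively. Fix one split, with better part $A$, worse part $B$, and $m=|A|+|B|$. Form the bipartite graph of the cheap misses under consideration that have $a\in A$ and $b\in B$. Let $t(a,b)$ be the time of an edge, and $f(x)$ the time of the last edge at $x$. No member of $B$ ever reaches a member of $A$.

*Claim.* For any $b$ and time $t$, at most $5d$ neighbors $a$ satisfy $t(a,b)\le t\le f(a)$.

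To see this, list these neighbors as $a_1,\dots,a_r$ in the order of their edges to $b$. At time $t(a_j,b)$, the products $a_1,\dots,a_{j-1}$ are small and reach $b$. By (5), all but $d$ of them reach $a_j$. At time $t$, there are thus at least $\binom r2-dr$ comparable pairs among these neighbors. Applying (4) at time $f(a_i)\ge t$ shows that each $a_i$ reaches at most $d$ members of $A$. Hence $\binom r2-dr\le dr$, and $r\le4d+1\le5d$.

Delete the edges with $f(a)\ge f(b)$, keeping the original values of $f$. The claim with $t=f(b)$ shows that at most $5dm$ edges are deleted. Let $E$ be the number that remain.

Count triples $(a,b,b')$ formed by two remaining edges with $t(a,b)<t(a,b')$. By convexity, there are at least $E^2/(2m)-E/2$. Each has one of three types.

1. *At time $t(a,b')$, product $b'$ does not reach $b$.* Then $b\in\Psi(a)\setminus\Psi(b')$. By (4), there are at most $dE$ such triples.

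2. *At time $t(a,b)$, product $b'$ already reaches $b$.* Then $b'$ is a small member of $\Phi(b)\setminus\Phi(a)$. By (5), there are at most $dE$ such triples.

3. *Product $b'$ first reaches $b$ as a result of a visit $t^*$ with $t(a,b)\le t^*<t(a,b')$.* Here $t^*<f(a)<f(b)$. For a given $b$, applying (5) at time $f(b)$ leaves at most $K$ choices of $b'$. The pair $(b,b')$ determines $t^*$, and the claim leaves at most $5d$ choices of $a$. There are at most $5dKm$ such triples.

Consequently, $E^2\le5dmE+10dKm^2$, which gives $E\le7m\sqrt{dK}$. Including the deleted edges, the graph has at most

$$12m\sqrt{dK}=144\,m\,\varepsilon_0V(h/V)^{1/4}$$

edges. The values of $m$ over all splits sum to at most $n\lceil\log_2n\rceil$, and the sum over $h$ is geometric. The total number of misses is therefore

$$O(n/\varepsilon_0+\varepsilon_0Vn\log n)=O(n\sqrt{V\log n}).\qquad∎$$

### A2.3. Proof of Proposition 4.3

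To *compare* two products means to offer that pair. Repeated pairs can be omitted, so at most $\binom n2$ visits are needed. Take $n$ large, and set

$$m=\Big\lfloor\tfrac18\sqrt{n/\log_2n}\Big\rfloor,\quad q=\lfloor m/4\rfloor,\quad s=\lceil n^{1/4}\rceil,\quad P=\Big\lfloor\tfrac13\log_2n\Big\rfloor.$$

We construct $P$ phases, each causing $\Omega(nm)$ expected misses.

**Preparation.** Set aside products $w$ and $w'$, and divide the others into two nearly equal pools. Compare the first pool with $w$, and let $X$ consist of those that win. Compare the second pool with $w'$, and let $Y$ consist of those that lose.

Condition on the event that $w$ is preferred to $w'$ and that $X$, $Y$, and $\Psi(w)$ each have at least $n/10$ members. This event has probability at least $1/17$: represent the ranking by uniform utilities, and consider $U_w\in(1/2,3/4)$ and $U_{w'}\in(1/4,1/2)$. The policy proceeds as if the event holds and stops if it observes otherwise.

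On this event, every member of $X$ is preferred to every member of $Y$, although the DAG does not show it. Reserve $qP$ disjoint *batches* in $Y$, each of size $61m$. This is possible because $61mqP\le n/10$.

For an offer of two incomparable members of $X$, let $G(x)$ count the pairs that become comparable if $x$ wins. Every product above a member of $X$ reaches at least $n/10$ products. Thus (3) gives

$$G(x)/n\le L(x)\le10\,G(x)/n.\tag{6}$$

Call products *twins* if they have the same strict ancestors and the same strict descendants. Each phase starts with disjoint *groups* of twins, and the DAG totally orders these groups. Initially the only group is $X$. By symmetry, the ranking within each group is uniform given the history and the conditioning event.

**A phase.** Divide each group into *blocks* of $3m$ products, leaving fewer than $3m$ over. Divide each block into sets $Q_0,Q_1,Q_2$ of size $m$.

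*Step 1: Select pivots.* In each block, sort a sample of $s$ members of $Q_0$. Let $z$ be a median of the sample and $z''$ the next better sampled product. Initialize $z'=z''$. Compare each unsampled member of $Q_0$ with $z$. If it wins, compare it with the current $z'$, and make it the new $z'$ if it loses. At the end, $z'$ is the worst member of $Q_0$ above $z$.

Compare $Q_1$ with $z$, and compare $Q_2$ with $z'$. Select $q$ winners $a_1,\dots,a_q$ from $Q_1$ and $q$ losers $b_1,\dots,b_q$ from $Q_2$. If there are too few, the block skips Step 2.

*Step 2: Cause misses.* Run rounds $r=1,\dots,q$, each with one fresh batch shared by all blocks. Within a round, process the groups from best to worst. In each block, for $i=1,\dots,r$ and $j=r+1-i$, first compare $b_j$ with the whole batch, and then offer $\{a_i,b_j\}$. If $b_j$ wins this offer, the block skips the rest of Step 2. At the end of the round, compare all of $X$ with the batch.

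*Step 3: Form new groups.* Within each group, compare the pivots to find the best $z''$, denoted $y^+$, and the worst $z$, denoted $y^-$. Compare the whole group with both. The unsampled products above $y^+$ form one new group, and the unsampled products below $y^-$ form another.

**The new groups are twins.** During a phase, members of a group are compared only with each other and with batch products, which always lose. Their ancestors outside the group therefore remain common to all members. So do their descendants outside the group, apart from the current batch during a round. In particular, no path can leave a group and return to it.

An unsampled product above $y^+$ has never lost within its group. After Step 3, its strict descendants in the group are exactly $y^+$ and the products below $y^+$. These products are therefore twins. The argument for the lower group is symmetric, and the upper group reaches the lower one.

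**The groups stay large.** We use the following bound of Hoeffding (1963). In $s$ draws without replacement, the fraction belonging to a given set differs from its mean by more than $\eta$ with probability at most $2e^{-2s\eta^2}$.

It follows that, with probability $1-o(1)$, every $z$ and $z''$ in every phase has relative rank within $n^{-1/10}$ of $1/2$ in its group. Samples make up at most a fraction $s/(3m)$ of a group. Each new group thus retains at least a fraction $1/2-2n^{-1/10}$ of its parent. After $i\le P$ phases, there are $2^i$ groups of size at least $n2^{-i}/20\ge n^{2/3}/20$. Every phase therefore has $\Omega(n/m)$ blocks.

**A constant fraction of blocks are good.** Call a block *good* if it has enough winners and losers in Step 1 and no member of $Q_1\cup Q_2$ lies between $z$ and $z'$. The first condition holds with probability $1-o(1)$ by Hoeffding's bound.

For the second, consider the unsampled block members between $z$ and $z''$. The condition holds if there are none, or if the worst of them belongs to $Q_0$. By symmetry, this has probability at least $(m-s)/(3m-s)\ge1/4$. Given the history at the start of the phase, each block is thus good with probability at least $1/5$.

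**Every offer $\{a_i,b_j\}$ in a good block is a miss.** In such a block, every $a_i$ is preferred to every $b_j$. Just before the offer, the following descriptions hold within the block:

- The set $\Psi(a_i)$ consists of $a_i$, the products $b_1,\dots,b_{j-1}$, and the products reachable from $z$.
- The set $\Phi(b_j)$ consists of $b_j$, the products $a_1,\dots,a_{i-1}$, and the products that reach $z'$.

In particular, $a_i$ and $b_j$ are both heads.

Product $a_i$ does not reach the current batch. Indeed, the members of $X$ compared with that batch so far lie in better groups, lie in other blocks of the same group, or are products $b_{j'}$ with $j'\ge j$. It reaches none of them. Since $b_j$ reaches the whole batch, $G(a_i)\ge61m$.

If $b_j$ won, the newly comparable pairs would lie in $\Phi(b_j)\times\Psi(a_i)$. Products outside the block contribute none, since those in either set are already above or below the entire block. Within the block, $a_{i'}$ already reaches $b_{j'}$ whenever $i'<i$ and $j'<j$. Every $a_{i'}$ reaches $z$, while $z'$ reaches both $z$ and every $b_{j'}$. Each new pair must therefore begin with $b_j$ or end with $a_i$. Hence $G(b_j)\le6m$.

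By (6),

$$L(b_j)\le60m/n<61m/n\le L(a_i).$$

The rule predicts $b_j$, and the customer buys $a_i$.

Each good block thus causes $q(q+1)/2=\Omega(m^2)$ misses. Summing over blocks and phases, and removing the conditioning, gives $\Omega(nmP)=\Omega(n^{3/2}\sqrt{\log n})$ expected misses. ∎
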